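\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\DeclareMathOperator*{\argmin}{argmin}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\one{\mathbf{1}}
\def\op{\Delta}
\def\hbeta{\hat{\beta}}
\def\nuli{\mathrm{nullity}}
\def\dist{\mathrm{dist}}
\def\clip{\mathrm{clip}}
\def\mmse{\mathrm{mmse}}
\def\pen{\mathrm{pen}}
\def\cT{\mathcal{T}}
\def\cN{\mathcal{N}}
\def\cI{\mathcal{I}}
\def\bL{\bar{L}}
\def\bD{\bar{D}}

\begin{document}

\title{The Exact Minimax Constant for Trend Filtering on Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Existing error bounds for graph trend filtering hold up to unspecified constants, and often up to logarithmic factors. We determine the minimax risk over the associated smoothness classes up to a factor $1+o(1)$, and prove that graph trend filtering attains it. The result holds for every order $k$ and needs no incoherence. It covers bounded-degree expanders, Erd\H{o}s--R\'enyi graphs of superlogarithmic degree, and all grids of dimension $d>2(k+1)$. For odd $k$ we also obtain the exact risk on tori of the critical dimension $d=2(k+1)$. In all these cases a single data-driven tuning rule attains the constant without knowing the smoothness of the signal.
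\end{abstract}

\section{Introduction}

Graph trend filtering (GTF), proposed by Wang, Sharpnack, Smola and Tibshirani \cite{wsst}, denoises a signal on a graph by penalizing the $\ell_1$ norm of its differences of order $k+1$. Their main error bound, Theorem 6 of \cite{wsst}, controls the order of the error when the difference operator has incoherent singular vectors. Later work has compared bounds of this kind with minimax lower bounds at the level of rates. This leaves open whether another estimator could have, say, half the worst-case error of GTF. We show that on a broad class of graphs no estimator improves on it by any constant factor. Our results strengthen the bound of \cite{wsst} in three ways.

\begin{enumerate}
\item {\bf Exact constants:} our upper bound for GTF and our lower bound for all estimators have ratio tending to one.
\item {\bf No incoherence:} the main theorem requires only control of the degrees and of the lowest frequencies. The graph may be irregular and its eigenvectors may be localized.
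\item {\bf Adaptive tuning:} the constant is attained with a tuning parameter chosen from the data, whereas the best choice in \cite{wsst} depends on the unknown signal.
\end{enumerate}

For example, take total variation denoising of a three-dimensional image with $n$ voxels, noise level $\sigma$, and total variation at most $C$. The known upper and lower bounds \cite{hr,swt} have orders $\sigma C\sqrt{\log n}/n$ and $\sigma C\sqrt{\log(n\sigma/C)}/n$. We prove that when $\sqrt{\log n}\ll C/\sigma\ll n$, the minimax risk and the worst-case risk of well-tuned total variation denoising are both
\[
(1+o(1))\,\frac16\cdot\frac{\sigma C}{n}\sqrt{2\log\frac{n\sigma}{C}} .
\]
The factor $1/6$ is isoperimetric: it is the largest value of $\sqrt{|S|}/|\partial S|$ over finite sets $S\subset\mathbb{Z}^3$. It is smaller than the pseudoinverse column norm that drives the bounds in \cite{wsst,hr}, so a different argument is needed to reach it.

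Section \ref{sec:setup} sets up the problem and reviews earlier work. Section \ref{sec:theory} states the results, and Section \ref{sec:discussion} describes what remains open. Proofs are in the Appendix. We write $X^\dag$ for a pseudoinverse, $e_j$ for a standard basis vector, $\one_S$ for the indicator of a node set $S$, and $\partial S$ for the set of edges leaving $S$. The norm $\|\cdot\|$ is Euclidean. We write $a_n\sim b_n$ if $a_n/b_n\to1$, and $a_n\asymp b_n$ if the ratio is bounded away from zero and infinity.

\section{Trend Filtering and Minimax Risk on Graphs}
\label{sec:setup}

\subsection{Review: The Estimator and the Incoherence Bound}

Let $G$ be a connected simple graph with $n$ nodes, maximum degree $b$, oriented incidence matrix $D$, and Laplacian $L=D^\top D$. We observe $y=\beta_0+\epsilon$ with $\epsilon\sim\cN(0,\sigma^2I)$. For a matrix $\op\in\R^{r\times n}$, the generalized lasso estimate is
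\begin{equation}
\label{eq:gtf}
\hbeta_\lambda=\argmin_{\beta\in\R^n}\ \tfrac12\|y-\beta\|^2+\lambda\|\op\beta\|_1 .
\end{equation}
GTF of order $k$ uses $\op=L^{(k+1)/2}$ for odd $k$ and $\op=DL^{k/2}$ for even $k$. Except here and in Section \ref{sec:basic}, $\op$ always denotes this operator.

Let $\xi_1\le\xi_2\le\cdots$ be the nonzero singular values of $\op$, with left singular vectors $u_1,u_2,\ldots$. Theorem 6 of \cite{wsst} states that if $\|u_i\|_\infty\le\mu/\sqrt n$ for all $i$, then for any index $i_0$ and a suitable $\lambda$,
\begin{equation}
\label{eq:old}
\frac{\|\hbeta_\lambda-\beta_0\|^2}{n}=O_\P\Bigg(\frac{\nuli(\op)+i_0}{n}+\frac{\mu}{n}\sqrt{\frac{\log r}{n}\sum_{i>i_0}\frac1{\xi_i^2}}\cdot\|\op\beta_0\|_1\Bigg).
\end{equation}

\subsection{The Minimax Problem}

The class of signals suggested by \eqref{eq:old} is $\cT(C)=\{\beta:\|\op\beta\|_1\le C\}$. Define
\[
R(\hbeta;C)=\sup_{\beta_0\in\cT(C)}\frac{\E\|\hbeta-\beta_0\|^2}{n},\qquad R^*(C)=\inf_{\hbeta}R(\hbeta;C),
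\]
where the infimum is over all estimators. Limits are taken along a sequence of graphs with $n\to\infty$. The order $k$ is fixed, while $C$ and $\sigma$ may vary with $n$. An estimator is \emph{asymptotically minimax} if $R(\hbeta;C)\sim R^*(C)$.

\subsection{Related Work}

For $k=0$, H\"utter and Rigollet \cite{hr} proved upper bounds on grids, random graphs and other families, and Sadhanala, Wang and Tibshirani \cite{swt} proved lower bounds on grids. Madrid Padilla et al.\ \cite{dfs} gave a rate valid on every connected graph. Higher orders were treated on 2d grids in \cite{swst}. For the related Kronecker penalty, \cite{swht} gives rates in all dimensions up to logarithms and identifies a phase transition at $d=2(k+1)$. Recent work \cite{cg,tz} studies pointwise behavior for $k=0$. For linear images of $\ell_1$ balls, \cite{lz} constructs an estimator that is minimax up to a logarithm. To our knowledge, the leading constant of $R^*(C)$ has not been determined for any of the graphs considered here.

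The closest exact result is that of Donoho and Johnstone \cite{dj} for $\op=I$. Over sparse $\ell_1$ balls, soft thresholding is asymptotically minimax, with risk $\sigma C\sqrt{2\log(n\sigma/C)}/n$. An adaptive version appears in \cite{abdj}. Those proofs reduce to a scalar problem, a reduction that is not available on a graph.

We borrow several ideas. The sparse three-point prior comes from \cite{dj}. Gaussian squared distances were used to study denoising in \cite{oh}. Our use of \v{S}id\'ak's inequality follows Gluskin \cite{gluskin}, and localized logarithms like the one in Theorem \ref{thm:basic} appear in \cite{bellec}. Summing optimality conditions over a level set is a standard device for total variation; see, e.g., \cite{tz}. The passage from mutual information to Bayes risk follows work on the all-or-nothing phenomenon \cite{rxz,nz}. The multiscale test behind Theorem \ref{thm:transitive} is modeled on the truncation method for log-correlated fields \cite{kistler}. Our tuning rule is a form of penalized model selection \cite{bm}.

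\section{Exact Estimation Error}
\label{sec:theory}

\subsection{Basic Bounds with Leading Constant One}
\label{sec:basic}

In this subsection $\op\in\R^{r\times n}$ is arbitrary. Let
\[
U_\lambda=\{\op^\top v:\|v\|_\infty\le\lambda\},\qquad \Gamma(\lambda)=\E\,\dist^2(\epsilon,U_\lambda).
\]
By duality, $\Gamma(\lambda)$ is the expected squared error of $\hbeta_\lambda$ when $\beta_0=0$. It controls the error at every other signal.

\begin{lemma}
\label{lem:basic}
For all $\beta_0$ and $\lambda\ge0$,
\[
\big(\E\|\hbeta_\lambda-\beta_0\|^2\big)^{1/2}\le\sqrt{\lambda\|\op\beta_0\|_1}+\sqrt{\Gamma(\lambda)} .
\]
\end{lemma}

Bounding $\Gamma$ gives an explicit, finite-sample version of \eqref{eq:old}.

\begin{theorem}
\label{thm:basic}
For $0\le i_0\le\mathrm{rank}(\op)$, let $B_j^2=\sum_{i>i_0}u_{ij}^2/\xi_i^2$. Then for $\lambda>0$,
\begin{equation}
\label{eq:gamma}
\frac{\Gamma(\lambda)}{\sigma^2}\le\nuli(\op)+i_0+\sum_{j:B_j>0}\frac{1}{\exp\{\lambda^2/(2\sigma^2B_j^2)\}-1}.
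\end{equation}
In particular, if $i_0\ge1$, $B\ge\max_jB_j$ and $\lambda=\sigma B\sqrt{2\log(1+r/i_0)}$, then
\[
\big(\E\|\hbeta_\lambda-\beta_0\|^2\big)^{1/2}\le\sqrt{\lambda\|\op\beta_0\|_1}+\sigma\sqrt{\nuli(\op)+2i_0}.
\]
\end{theorem}

Under incoherence one may take $B^2=(\mu^2/n)\sum_{i>i_0}\xi_i^{-2}$. This gives \eqref{eq:old} in expectation, with $\log(1+r/i_0)$ in place of $\log r$. For odd $k$, Theorem \ref{thm:basic} will turn out to be exact. For even $k$ it is not, since it ignores the freedom to change $v$ along cycles of the graph.

\subsection{Exact Risk Without Incoherence}

Put $s=\lfloor k/2\rfloor+1$. Let $Q_\delta$ be the projection onto the eigenvectors of $L$ with eigenvalues in $(0,\delta b]$, and let
\[
\omega_n(\delta)=b^s\max_j\|Q_\delta\op^\dag e_j\|,\qquad \rho=\frac{C}{\sigma b^s}.
\]
We make three assumptions.
\begin{enumerate}
\item[(A1)] Either $b$ is bounded, or $b\to\infty$ and all degrees are at least a constant multiple of $b$.
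\item[(A2)] Low frequencies are negligible: $\lim_{\delta\downarrow0}\limsup_{n\to\infty}\omega_n(\delta)=0$.
\item[(A3)] $\rho/\sqrt{\log n}\to\infty$ and $\rho/n\to0$.
\end{enumerate}
Assumption (A2) holds whenever the spectral gap of $L$ is at least a constant multiple of $b$, whatever the eigenvectors, since then $Q_\delta=0$ for small $\delta$. For bounded $b$ it also follows from incoherence with bounded $\mu$, together with $\lim_{\delta\downarrow0}\limsup_n n^{-1}\sum_{\xi_i\le\delta}\xi_i^{-2}=0$.

The risk is determined by one number per node. Read $(L^\dag)^0$ as the projection orthogonal to constant vectors, and define
\begin{equation}
\label{eq:M}
M_x=\begin{cases}
\|(L^\dag)^{(k+1)/2}e_x\| & \text{for odd }k,\\[4pt]
\displaystyle\max_{S}\ \|(L^\dag)^{k/2}\one_S\|\big/|\partial S| & \text{for even }k.
\end{cases}
\end{equation}
When $b$ is bounded, the maximum is over connected sets $S\ni x$ with $|S|\le n/2$. When $b\to\infty$, only $S=\{x\}$ is used. Here is our main result.

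\begin{theorem}
\label{thm:main}
Fix $k\ge0$ and assume (A1)--(A3). Let $\tau>0$ be the solution of
\begin{equation}
\label{eq:tau}
\sum_{x=1}^n\exp\Big(-\frac{\tau^2}{2M_x^2}\Big)=\rho .
\end{equation}
Then
\[
R^*(C)\ \sim\ \inf_{\lambda\ge0}R(\hbeta_\lambda;C)\ \sim\ \frac{\sigma C\tau}{n}.
\]
For each fixed $\eta>0$, the choice $\lambda=(1+\eta)\sigma\tau$ gives $R(\hbeta_\lambda;C)\le(1+\eta+o(1))R^*(C)$.
\end{theorem}

If $M_x\sim M$ uniformly in $x$, then $\tau\sim M\sqrt{2\log(n/\rho)}$. In general, \eqref{eq:tau} weighs nodes with large $M_x$ against how many of them there are. On a grid, such nodes lie on the boundary.

\begin{corollary}
\label{cor:grid}
Let $G$ be the grid $\{1,\ldots,\ell\}^d$, with $n=\ell^d$ and fixed $d>2(k+1)$. Suppose $\sqrt{\log n}\ll C/\sigma\ll n$. Then optimally tuned GTF of order $k$ is asymptotically minimax. Moreover:
\begin{enumerate}
\item for $k=0$,
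\[
R^*(C)\sim\frac{\sigma C}{2dn}\sqrt{2\log\frac{n\sigma}{C}};
\]
\item for odd $k$, with $\log_+=\max\{\log,0\}$,
\[
R^*(C)\sim\frac{\sigma C}{n}\max_{0\le j\le d}K_j\sqrt{2\log_+\frac{n^{1-j/d}\sigma}{C}},\qquad
K_j^2=\int_{[0,1]^d}\frac{\prod_{i\le j}(1+\cos\pi t_i)\,dt}{\big(\sum_{i\le d}(2-2\cos\pi t_i)\big)^{k+1}} .
\]
\end{enumerate}
\end{corollary}

The range of $C$ includes the usual scaling $C/\sigma\asymp n^{1-(k+1)/d}$. In case 2, the $j$th term comes from the faces of codimension $j$. In case 1, for any $i_0=o(n)$, the Cauchy--Schwarz inequality gives $\max_jB_j^2\ge(n-1-i_0)^2/(r\,\mathrm{tr}L)\to1/(2d^2)$. So even the sharpest bound based on the largest column norm of $\op^\dag$, the one in Theorem \ref{thm:basic}, misses the constant by a factor of at least $\sqrt2$.

Next we consider the other graph families studied in \cite{wsst}.

\begin{corollary}
\label{cor:expander}
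Assume (A3). In both cases below, optimally tuned GTF of every order is asymptotically minimax.
\begin{enumerate}
\item Suppose $b\to\infty$ and all nonzero eigenvalues of $L$ are $(1+o(1))b$. Then for every $k$,
\[
R^*(C)\sim\frac{\sigma C}{nb^{s}}\sqrt{2\log\frac{n\sigma b^s}{C}} .
\]
\item Suppose $G$ is $b$-regular for a fixed $b\ge3$, with spectral gap bounded away from zero and girth tending to infinity. Then for $k=0$,
\[
R^*(C)\sim M\,\frac{\sigma C}{n}\sqrt{2\log\frac{n\sigma}{C}},\qquad
M=\begin{cases}1/\sqrt8 & b=3,\\ 1/b & b\ge4.\end{cases}
\]
\end{enumerate}
\end{corollary}

Case 1 covers nonbipartite Ramanujan graphs of growing degree. By the matrix Bernstein inequality, it also covers Erd\H{o}s--R\'enyi graphs with $np/\log n\to\infty$, with probability tending to one. Case 2 shows why sets are needed in \eqref{eq:M}: on cubic graphs the hardest signals are built from pairs of adjacent nodes.

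\subsection{Exact Risk Based on the Spectrum}

Assumption (A2) fails at the critical dimension $d=2(k+1)$, where all frequency scales contribute equally. For odd $k$ and vertex-transitive graphs we can handle this case as well. The spectral sum in \eqref{eq:old} then gives the minimax risk exactly.

\begin{theorem}
\label{thm:transitive}
Let $k$ be odd and let $G$ be vertex-transitive, of any degree. Choose $i_0\ge1$ with $\xi_{i_0}<\xi_{i_0+1}$, and put
\[
N=\frac n{i_0},\qquad V=\frac1n\sum_{i>i_0}\frac1{\xi_i^2},\qquad m=\frac C\sigma\sqrt{\frac{V}{2\log N}} .
\]
Suppose that $N\to\infty$, $m/i_0\to\infty$, $\log(m/i_0)=o(\log N)$, and that for each $u\in(0,1)$,
\begin{equation}
\label{eq:scales}
\frac1n\sum_{i>i_0:\ \xi_i^{-2}\le VN^u}\frac1{\xi_i^2}\ \ge\ (u-o(1))V .
\end{equation}
Then, with $\lambda=\sigma\sqrt{2V\log(1+N)}$,
\[
R^*(C)\ \sim\ R(\hbeta_\lambda;C)\ \sim\ \frac{\sigma C}{n}\sqrt{2V\log N}.
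\]
\end{theorem}

The conditions on $m$ place $i_0$ slightly below the value that balances the two terms of \eqref{eq:old}. Condition \eqref{eq:scales} says that fine scales carry at least their proportional share of $V$. Some such condition is needed, since the one-dimensional rate has no logarithm \cite{mvdg,tib}.

\begin{corollary}
\label{cor:critical}
Let $k$ be odd and let $G$ be the torus $(\mathbb{Z}/\ell\mathbb{Z})^d$ with $d=2(k+1)$. If $1\ll C/\sigma\ll n$, then
\[
R^*(C)\ \sim\ \inf_\lambda R(\hbeta_\lambda;C)\ \sim\ \sqrt{\frac{2}{(4\pi)^{k+1}(k+1)!}}\cdot\frac{\sigma C}{n}\log\frac{n\sigma}{C}.
\]
\end{corollary}

Thus at the critical dimension no estimator can avoid a full logarithm. For $k=1$ and $d=4$ the constant is $1/(4\pi)$. In that case $L^\dag\epsilon$ is a periodic version of the membrane model, whose maximum was studied by Kurt \cite{kurt}.

\subsection{Exact Risk with Data-Driven Tuning}

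The tuning parameters above depend on $C$. To remove this dependence, note that $\Gamma$ depends only on $G$, $k$ and $\sigma$, and decreases continuously from $n\sigma^2$ to $\sigma^2$. For $l=0,\ldots,\lfloor\log_2n\rfloor-1$, let
\[
\gamma_l=n2^{-l},\qquad\lambda_l=\min\{\lambda\ge0:\Gamma(\lambda)\le\sigma^2\gamma_l\},\qquad\pen_l=\sigma^2\gamma_l(5+l^{1/4}).
\]
We set $\hat\lambda=\lambda_{\hat l}$, where
\begin{equation}
\label{eq:select}
\hat l\in\argmin_l\ \tfrac12\|y-\hbeta_{\lambda_l}\|^2+\lambda_l\|\op\hbeta_{\lambda_l}\|_1+\pen_l .
\end{equation}
Once the grid $(\lambda_l)$ is tabulated, this requires at most $\log_2n$ GTF fits.

\begin{theorem}
\label{thm:adaptive}
For every sequence of radii $C$ to which Theorem \ref{thm:main} or Theorem \ref{thm:transitive} applies, $R(\hbeta_{\hat\lambda};C)\sim R^*(C)$.
\end{theorem}

In particular, this one rule attains all the constants in Corollaries \ref{cor:grid}, \ref{cor:expander} and \ref{cor:critical}.

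\section{Discussion}
\label{sec:discussion}

On graphs whose dimension is large relative to the order of the penalty, the worst-case error of GTF is asymptotically the smallest possible. Our exact results do not cover grids with $d<2(k+1)$, or even $k$ with $d=2(k+1)$. So the chain and the 2d grid are excluded, and there only the upper bound of Theorem \ref{thm:basic} applies. The planar case $k=0$ involves a different fluctuation scale, $(\log n)^{3/4}$ \cite{tz}, and we do not expect the same formula to hold. We have also taken $\sigma$ to be known, and we have not quantified the $o(1)$ terms, which may decay slowly.

\appendix

\section{Proofs of Theoretical Results}

By rescaling we take $\sigma=1$ throughout. We use the following standard facts about $\epsilon\sim\cN(0,I)$.

\begin{itemize}
\item \emph{Concentration.} If $f$ is $a$-Lipschitz, then $\P(f(\epsilon)-\E f(\epsilon)>t)\le e^{-t^2/(2a^2)}$.
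\item \emph{\v{S}id\'ak's inequality} \cite{sidak}. For any vectors $g_j$, $\P(\max_j|g_j^\top\epsilon|\le t)\ge\prod_j\P(|g_j^\top\epsilon|\le t)$.
\item \emph{Transportation} \cite{talagrand}. For a closed set $K$, $\E\,\dist^2(\epsilon,K)\le-2\log\P(\epsilon\in K)$. This is Talagrand's inequality applied to the Gaussian law conditioned on $K$.
\item \emph{The I-MMSE identity} \cite{gsv}. Let $\beta$ be square integrable and independent of $\epsilon$. Let $\cI(t)$ be the mutual information between $\beta$ and $\sqrt t\beta+\epsilon$, and let $\mmse(t)=\E\|\beta-\E(\beta\mid\sqrt t\beta+\epsilon)\|^2$. Then $\cI'(t)=\mmse(t)/2$, and $\mmse$ is nonincreasing.
\end{itemize}
Also, integrating the tail shows that if $\P(|Z|>t)\le2e^{-t^2/(2v)}$ for all $t\ge0$, then
\begin{equation}
\label{eq:excess}
\E(|Z|-t)_+^2\le4v\,e^{-t^2/(2v)}\quad\text{for all }t\ge0.
\end{equation}
We write $\clip_t$ for coordinatewise truncation to $[-t,t]$.

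\subsection{Proof of Lemma \ref{lem:basic}}

Let $h=\hbeta_\lambda-\beta_0$. The residual $\epsilon-h$ is a subgradient of $\lambda\|\op\cdot\|_1$ at $\hbeta_\lambda$, so
\[
\|h\|^2\le\epsilon^\top h+\lambda\|\op\beta_0\|_1-\lambda\|\op\hbeta_\lambda\|_1 .
\]
Let $u$ be the projection of $\epsilon$ onto $U_\lambda$. Then $u^\top\hbeta_\lambda\le\lambda\|\op\hbeta_\lambda\|_1$, and therefore
\[
\|h\|^2\le\|\epsilon-u\|\,\|h\|+\lambda\|\op\beta_0\|_1-u^\top\beta_0 .
\]
Since $U_\lambda$ is symmetric, $u$ is an odd function of $\epsilon$ and $\E u=0$. Hence $x=(\E\|h\|^2)^{1/2}$ satisfies $x^2\le x\sqrt{\Gamma(\lambda)}+\lambda\|\op\beta_0\|_1$, which gives the claim. \qed

\subsection{Proof of Theorem \ref{thm:basic}}

Let $\Pi$ project onto the right singular vectors of $\op$ with index above $i_0$, so that $\|\Pi\op^\dag e_j\|=B_j$. Let $K=\{x:\|(\op^\dag)^\top\Pi x\|_\infty\le\lambda\}$. For $x\in K$ we have $\Pi x=\op^\top(\op^\dag)^\top\Pi x\in U_\lambda$. Thus
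\[
\dist^2(\epsilon,U_\lambda)\le\|(I-\Pi)\epsilon\|^2+\dist^2(\epsilon,K).
\]
The first term has mean $\nuli(\op)+i_0$. By the transportation and \v{S}id\'ak inequalities, the second has mean at most $-2\sum_j\log\P(|Z|\le\lambda/B_j)$, where $Z\sim\cN(0,1)$. A square contains its inscribed disc, so $\P(|Z|\le t)^2\ge1-e^{-t^2/2}$, and
\[
-2\log\P(|Z|\le t)\le\log\Big(1+\frac1{e^{t^2/2}-1}\Big)\le\frac1{e^{t^2/2}-1}.
\]
This proves \eqref{eq:gamma}. For the stated $\lambda$ each summand is at most $i_0/r$, and Lemma \ref{lem:basic} completes the proof. \qed

\subsection{A Lower Bound from Tests}

Both of our lower bounds use a prior of the form
\begin{equation}
\label{eq:prior}
\beta=\sum_{x=1}^na_xz_xg_x ,
\end{equation}
where $a_x>0$ and the $z_x\in\{-1,0,1\}$ are independent and symmetric, with $\P(z_x\ne0)=p_x>0$. For odd $k$ we take $g_x=\op^\dag e_x$, so that $\op g_x=e_x-\one/n$. For even $k$ we require $\|\op g_x\|_1=1$. In both cases
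\begin{equation}
\label{eq:budget}
\|\op\beta\|_1\le\sum_xa_x|z_x|+\Big|\sum_xa_xz_x\Big| .
\end{equation}
The $g_x$ are not orthogonal, and we avoid analyzing the posterior. We show instead that tests for the events $\{z_x\neq0\}$ extract nearly all the information the Gaussian channel can carry. The I-MMSE identity then forces the Bayes risk to be nearly maximal at any slightly smaller signal strength.

\begin{lemma}
\label{lem:lower}
Suppose that $\sum_xa_xp_x=C$, that $m=\sum_xp_x\to\infty$, and that $\max_xa_x/\min_xa_x=O(1)$. Let $W$ satisfy $m=o(W)$ and $W\le(2+o(1))\sum_xp_x\log(1/p_x)$. Assume:
\begin{enumerate}
\item[(i)] for each $t\in(0,1)$, $\log\det(I+t\,\mathrm{Cov}(\beta))\le(t+o(1))W$;
\item[(ii)] for each $\eta>0$ there are events $E_x$, determined by $\beta+\epsilon$, such that $\min_x\P(E_x\mid z_x\ne0)\to1$ and $\sum_x\P(E_x)\le me^{\eta W/m}$ for large $n$;
\item[(iii)] there is an orthogonal projection $\Pi$ with $\Pi\one=0$, $\nuli(\Pi)=o(W)$, and $C^2\max_j\|\Pi\op^\dag e_j\|^2=O(mW)$.
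\end{enumerate}
Then $nR^*(C)\ge(1-o(1))W$.
\end{lemma}

\begin{proof}
Since the $z_x$ are independent, $\cI(1)$ is at least the sum over $x$ of the mutual information between $z_x$ and $\beta+\epsilon$. By data processing, the $x$th term is at least $p_x$ times the Kullback--Leibler divergence between Bernoulli laws with means $\P(E_x\mid z_x\ne0)$ and $\P(E_x)$. That divergence is at least $\P(E_x\mid z_x\ne0)\log(1/\P(E_x))-\log2$. By the log-sum inequality and (ii),
\[
\sum_xp_x\log\frac1{\P(E_x)}\ge\sum_xp_x\log\frac1{p_x}-m\log\frac{\sum_x\P(E_x)}m\ge\Big(\frac12-\eta-o(1)\Big)W.
\]
As $\eta$ is arbitrary and $m=o(W)$, we get $\cI(1)\ge(1-o(1))W/2$.

Fix $t\in(0,1)$. Gaussian inputs maximize mutual information for a given covariance, so (i) gives $\cI(t)\le(t+o(1))W/2$. By the I-MMSE identity,
\[
\mmse(t)\ge\frac{2(\cI(1)-\cI(t))}{1-t}\ge(1-o(1))W .
\]
Hence the Bayes risk for estimating $\beta'=\sqrt t\beta$ from $y=\beta'+\epsilon$ is at least $(t-o(1))W$.

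It remains to account for the event $\beta'\notin\cT(C)$. Put $r_0=C\max_j\|\Pi\op^\dag e_j\|$ and $Y=\|\op\beta'\|_1/C$. Since $\Pi=\Pi\op^\dag\op$, the compact convex set $\Pi\cT(C)$ lies in the ball of radius $r_0$, and $\|\Pi\beta'\|\le r_0Y$. Given any estimator $\tilde\beta$, project $\Pi\tilde\beta$ onto $\Pi\cT(C)$ and add $(I-\Pi)y$. The resulting estimator has Bayes risk at most
\[
nR(\tilde\beta;C)+\nuli(\Pi)+4r_0^2\,\E[Y^2;Y>1].
\]
We have $a_x\asymp C/m$, so \eqref{eq:budget} and Bernstein's inequality give $\P(\|\op\beta\|_1>(1+u)C)\le3e^{-cm\min\{u,u^2\}}$ for a constant $c>0$ and all $u>0$. Therefore $\E[Y^2;Y>1]=O(e^{-c_tm})$ for some $c_t>0$. By (iii), the last two terms in the display are $o(W)$, uniformly in $\tilde\beta$. Thus $nR^*(C)\ge(t-o(1))W$, and we let $t\uparrow1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\label{app:main}

The letters $c,A$ denote positive constants that may depend on $k$ and the graph sequence, but not on $n$ or $x$. A subscript indicates further dependence. Inequalities are asserted for large $n$.

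\paragraph{Normalization.}
Divide $\op$ by $b^s$. This turns $C$ into $\rho$, multiplies $M_x$ and $\tau$ by $b^s$, and makes $\omega_n(\delta)=\max_j\|Q_\delta\op^\dag e_j\|$. We must show that $n$ times the risk is $(1+o(1))\rho\tau$. Put $\bL=L/b$, $\bD=D/b$ and $q=\lceil k/2\rceil$. The eigenvalues of $\bL$ lie in $[0,2]$, and $\bD^\top D=\bL$. For odd $k$, $\op=\bL^q$. For even $k$,
\[
\op=\bD\bL^q,\qquad\op^\dag=(\bL^\dag)^{q+1}D^\top .
\]
For $\delta\in(0,1]$, let $\Pi_\delta$ project onto the eigenvectors of $\bL$ with eigenvalues above $\delta$.

For odd $k$, let $S_x=\{x\}$ and $w(S_x)=1$. For even $k$, let $S_x$ attain the maximum in \eqref{eq:M}, and let $w(S)=|\partial S|/b$. By (A1), $w(S_x)\ge c$. Define
\[
g_x=(\bL^\dag)^q\one_{S_x}/w(S_x),
\]
so that $\|g_x\|=M_x$. We have $g_x=\op^\dag\theta_x$, where $\theta_x=e_x$ for odd $k$, and $\theta_x=D\one_{S_x}/|\partial S_x|=\op g_x$ for even $k$.

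\paragraph{Properties of the vectors $g_x$.}
Since $\|\theta_x\|_1=1$,
\begin{equation}
\label{eq:low}
\|Q_\delta g_x\|\le\omega_n(\delta),\qquad M_x\le\max_j\|\op^\dag e_j\|\le\omega_n(\delta)+\sqrt2\,\delta^{-s}.
\end{equation}
For $|S|\le n/2$ we also have
\begin{equation}
\label{eq:size}
\|(\bL^\dag)^q\one_S\|\ge2^{-q}\sqrt{|S|/2}.
\end{equation}
Applying \eqref{eq:size} to $S=\{x\}$, and \eqref{eq:low} with (A2), gives $c\le M_x\le A$. Put
\[
N=n/\rho,\qquad T=\sqrt{2\log N},\qquad\pi_x=e^{-\tau^2/(2M_x^2)} .
\]
By \eqref{eq:tau}, $\sum_x\pi_x=\rho$ and $\tau\asymp T\to\infty$.

Next we show that $|S_x|\le A$. Only even $k$ with bounded $b$ needs proof. There $\|\theta_x\|=|\partial S_x|^{-1/2}$, so
\[
c\le M_x\le\omega_n(\delta)+\sqrt{2b}\,\delta^{-s}|\partial S_x|^{-1/2}.
\]
Choosing $\delta$ with $\omega_n(\delta)\le c/2$ bounds $|\partial S_x|$. Then \eqref{eq:size} and $M_x\le A$ bound $|S_x|$.

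Each $S_x$ is connected and contains $x$, so each node lies in a bounded number of these sets. The matrix with columns $\one_{S_x}/w(S_x)$ therefore has bounded row and column sums, and hence bounded operator norm. It follows that
\begin{equation}
\label{eq:gram}
\text{the Gram matrix of }\Pi_\delta g_1,\ldots,\Pi_\delta g_n\text{ has operator norm at most }A_\delta .
\end{equation}

\paragraph{Lower bound.}
Use the prior \eqref{eq:prior} with $a_x=\tau/M_x^2$ and $p_x=c_n\pi_x$, where $c_n$ is chosen so that $\sum_xa_xp_x=\rho$. Then $c_n\asymp1/T$, and $m\asymp\rho/T\to\infty$ by (A3). Let $W=\rho\tau$, so that $W/m\asymp T^2$. Since $c_n\le1$,
\[
2\sum_xp_x\log(1/p_x)\ge\sum_xp_x\tau^2/M_x^2=W=\E\|\beta\|^2 .
\]
Condition (i) of Lemma \ref{lem:lower} follows from $\log\det(I+t\Sigma)\le t\,\mathrm{tr}\,\Sigma$. Condition (iii) holds for the projection orthogonal to $\one$, by \eqref{eq:low} and $\rho^2\asymp mW$.

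For (ii), fix $\eta\in(0,1/4)$. By \eqref{eq:low} we can choose $\delta$ with $\|\Pi_\delta g_x\|^2\ge(1-\eta)M_x^2$ for all $x$. With $K$ the Gram matrix in \eqref{eq:gram},
\[
Y_x:=(\beta+\epsilon)^\top\Pi_\delta g_x=a_xK_{xx}z_x+H_x+Z_x,\qquad H_x=\sum_{x'\ne x}a_{x'}K_{xx'}z_{x'} .
\]
Here $Z_x\sim\cN(0,K_{xx})$, the three terms are independent, and $a_xK_{xx}\ge(1-\eta)\tau$. By Chebyshev's inequality,
\[
f_x:=\P(|H_x|>\eta\tau)\le A_\eta\sum_{x'}p_{x'}K_{xx'}^2 .
\]
The rows and columns of $K$ have bounded Euclidean norm. Hence $\max_xf_x\to0$ and $\sum_xf_x\le A_\eta m$.

Let $E_x=\{|Y_x|\ge(1-3\eta)\tau\}$. Then $\P(E_x\mid z_x\ne0)\ge1-f_x-\P(|Z_x|>\eta\tau)\to1$, uniformly in $x$. Also
\[
\P(E_x)\le p_x+f_x+2e^{-(1-4\eta)^2\tau^2/(2M_x^2)}\le p_x+f_x+2\pi_xe^{A\eta T^2},
\]
with $A$ independent of $\eta$. Summing and using $\rho\asymp mT$ gives $\sum_x\P(E_x)\le me^{2A\eta T^2}$. Since $W/m\asymp T^2$ and $\eta$ is arbitrary, (ii) holds. Lemma \ref{lem:lower} now gives $nR^*(C)\ge(1-o(1))\rho\tau$.

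\paragraph{Upper bound.}
By Lemma \ref{lem:basic} and $\tau\asymp T\to\infty$, it suffices to show that for each fixed $\eta>0$,
\begin{equation}
\label{eq:goal}
\Gamma(\tau+3\eta T)=O(\rho).
\end{equation}
Implied constants may now depend on $\eta$. For odd $k$, \eqref{eq:gamma} with $i_0=0$ gives $\Gamma(\tau)\le1+2\rho$, and we are done.

Let $k$ be even. Say that a random vector $X\in\R^n$ has \emph{congestion $t$} if
\[
\E\,\dist^2\big(X,\{\bD^\top v:\|v\|_\infty\le t\}\big)=O(\rho).
\]
Congestions add when a fixed number of vectors are added. Put $\chi=(\bL^\dag)^q\epsilon$. Then $\E\|\epsilon-\bL^q\chi\|^2=1$, $\op^\top=\bL^q\bD^\top$, and $\bL^q$ has norm at most $2^q$. So \eqref{eq:goal} follows if $\chi$ has congestion $\tau+3\eta T$. We use the following observation twice:
\begin{equation}
\label{eq:cheap}
\text{if }\P(|v_j|>t)\le2e^{-t^2/(2\eta^2)}\text{ for all }j,t,\text{ then }\bD^\top v\text{ has congestion }\eta T.
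\end{equation}
Indeed, there are at most $nb/2$ edges and $\bD$ has squared norm at most $2/b$. So \eqref{eq:excess} gives $\E\|\bD^\top(v-\clip_{\eta T}v)\|^2\le4\eta^2n/N=4\eta^2\rho$.

We split $\chi$ into three parts. The low frequencies are carried by a linear flow. The peaks of the high frequencies are carried by a nonlinear flow of size $\tau$. The remainder has small coordinates, and is carried by a second linear flow.

\smallskip\noindent
{\bf Step 1: low frequencies.} Fix $\delta$ with $\omega_n(\delta)\le\eta$. We have $Q_\delta\chi=\bD^\top v$ for $v=(\op^\dag)^\top Q_\delta\epsilon$, whose coordinates are centered Gaussians of variance at most $\eta^2$. By \eqref{eq:cheap}, $Q_\delta\chi$ has congestion $\eta T$. What remains is $\zeta=\Pi_\delta\chi$, a linear image of $\epsilon$ under a map of norm at most $\delta^{-q}$.

\smallskip\noindent
{\bf Step 2: peaks.} We construct $v$ with $\|v\|_\infty\le\tau$ such that $X=\zeta-\bD^\top v$ is an odd, $A_\delta$-Lipschitz function of $\epsilon$, and
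\begin{equation}
\label{eq:peaks}
\sum_x\E(|X_x|-\gamma T)_+^2=O(\rho)\quad\text{for every fixed }\gamma>0 .
\end{equation}

\emph{Case of bounded $b$.} Let $X$ minimize $\frac12\|\zeta-X\|^2+\tau\|\bD X\|_1$. This is an odd, 1-Lipschitz function of $\zeta$. The optimality conditions give $X=\zeta-\bD^\top v$ with $\|v\|_\infty\le\tau$, and $v_j=\tau\,\mathrm{sign}((DX)_j)$ whenever $(DX)_j\ne0$.

Suppose $X_x>t>0$, and let $S$ be the connected component of $x$ in $\{x':X_{x'}>t\}$. On each edge of $\partial S$, the value of $X$ is strictly larger at the endpoint in $S$. Hence $\one_S^\top\bD^\top v=\tau w(S)$, and
\begin{equation}
\label{eq:level}
\one_S^\top\zeta>\tau w(S)+t|S| .
\end{equation}
For a fixed connected set $S\ni x$, the variance of $\one_S^\top\zeta$ is at most $\delta^{-2q}|S|$. If $|S|\le n/2$, it is also at most $w(S)^2M_x^2$, by \eqref{eq:M}. So \eqref{eq:level} has probability at most $e^{-t^2\delta^{2q}|S|/2}$ in general, and at most $\pi_xe^{-t^2\delta^{2q}|S|/2}$ if $|S|\le n/2$.

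A connected set of size $j$ containing $x$ is traced by a walk of length $2(j-1)$ from $x$, so there are at most $b^{2j}$ of them. For $t\ge\gamma T$ we have $b^2e^{-t^2\delta^{2q}/2}\le1/2$, and a union bound gives
\[
\P(X_x>t)\le2b^2e^{-t^2\delta^{2q}/2}\big(\pi_x+2^{1-n/2}\big).
\]
The same bound holds for $-X_x$. Integrating over $t\ge\gamma T$ and summing over $x$ proves \eqref{eq:peaks}.

\emph{Case of $b\to\infty$.} Let $\alpha_x=\zeta_x/w(\{x\})$, a centered Gaussian of variance at most $M_x^2$. Put $v=\clip_\tau(D\alpha)$. The operator norms of $\bD$ and $D$ have product at most 2, so $X$ is odd and $A_\delta$-Lipschitz. Summing over the neighbors $x'$ of $x$, we have
\[
X_x=\frac1b\sum_{x'}\big(\alpha_x-\clip_\tau(\alpha_x-\alpha_{x'})\big),
\]
and therefore
\[
|X_x|\le(|\alpha_x|-\tau)_++\bar\alpha_x,\qquad\text{where }\bar\alpha_x=\frac1b\sum_{x'}|\alpha_{x'}| .
\]
By \eqref{eq:excess}, $\E(|\alpha_x|-\tau)_+^2\le A\pi_x$. The variable $\bar\alpha_x$ has mean at most $A\le\gamma T/2$, and Lipschitz constant at most $A_\delta b^{-1/2}\le\gamma/2$. Concentration and \eqref{eq:excess} give $\E(\bar\alpha_x-\gamma T)_+^2\le\gamma^2/N$. Summing over $x$ proves \eqref{eq:peaks}.

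\smallskip\noindent
{\bf Step 3: the remainder.} We show that $X$ has congestion $2\eta T$. Let $A_\delta$ be its Lipschitz constant. For $\kappa>0$, put $P=\kappa(\bL+\kappa I)^{-1}$ and write $X=PX+(I-P)X$.

Since $\one^\top X=0$, we have $PX=\bD^\top v'$ with $v'=D\bL^\dag PX$. The $j$th coordinate of $v'$ is the inner product of $X$ with $P\bL^\dag D^\top e_j=P\bL^q\op^\dag e_j$. Splitting the spectrum at any $\delta'\in(0,1]$ gives
\[
\|P\bL^\dag D^\top e_j\|\le\omega_n(\delta')+\sqrt2\,\kappa/\delta'^2 .
\]
Choose $\delta'$, and then $\kappa$, so that this is at most $\eta/A_\delta$. Then $v'_j$ is an odd, $\eta$-Lipschitz function of $\epsilon$, and in particular has mean zero. By concentration and \eqref{eq:cheap}, $PX$ has congestion $\eta T$.

Now take $\gamma=\eta\kappa/2$ and $X'=\clip_{\gamma T}X$. The matrix $P$ has nonnegative entries and unit row sums, and $I-P=\bL P/\kappa$. Hence
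\[
(I-P)X'=\bD^\top(DPX'/\kappa),\qquad\|DPX'/\kappa\|_\infty\le2\gamma T/\kappa=\eta T.
\]
Also $\E\|(I-P)(X-X')\|^2\le\E\|X-X'\|^2=O(\rho)$ by \eqref{eq:peaks}. So $(I-P)X$ has congestion $\eta T$.

Altogether, $\chi=Q_\delta\chi+\bD^\top v+X$ has congestion $\tau+3\eta T$, with $v$ from Step 2. This proves \eqref{eq:goal} and the theorem. \qed

\subsection{Proof of Corollary \ref{cor:grid}}

The eigenvalues of $L$ are $\nu_\theta=\sum_i4\sin^2(\theta_i/2)$ for $\theta\in(\pi/\ell)\{0,\ldots,\ell-1\}^d$, with unit eigenvectors $\phi_\theta(x)\propto\prod_i\cos(\theta_i(x_i-1/2))$. These satisfy $\|\phi_\theta\|_\infty^2\le2^d/n$ and $\|D\phi_\theta\|_\infty^2\le2^d\nu_\theta/n$. The number of eigenvalues in $(0,t]$ is $O(nt^{d/2})$. Summing over dyadic ranges of eigenvalues,
\[
\|Q_\delta\op^\dag e_j\|^2\le\frac{2^d}n\sum_{0<\nu_\theta\le\delta b}\nu_\theta^{-(k+1)}=O(\delta^{d/2-k-1}).
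\]
So (A2) holds, and Theorem \ref{thm:main} applies for every $k$.

To evaluate $\tau$ we use two consequences of \eqref{eq:tau}. First, if $n'$ nodes have $M_x\ge K$, then $\tau^2\ge2K^2\log(n'/\rho)$. Second, suppose the nodes fall into classes $j=0,\ldots,d$, where class $j$ has $O(n^{1-j/d})$ nodes, all with $M_x\le K_j'$. Some class contributes at least $\rho/(d+1)$ to \eqref{eq:tau}, so
\begin{equation}
\label{eq:classes}
\tau^2\le\max_j2K_j'^2\big(\log_+(n^{1-j/d}/\rho)+O(1)\big).
\end{equation}
Replacing $\rho$ by $C/\sigma$ changes each logarithm by $O(1)$, which is negligible.

\smallskip\noindent
{\bf Case 1.} Singletons give $M_x\ge(1-o(1))/(2d)$ for all $x$, and hence the lower bound on $\tau$. For the upper bound, recall that $S=S_x$ is connected and of bounded size, so it cannot meet two opposite facets of the grid. Put $x$ in class $j$ if $S$ meets exactly $j$ facets. Class $j$ has $O(n^{1-j/d})$ nodes.

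Let $n_i$ be the number of lines in direction $i$ that meet $S$. Then $|\partial S|\ge\sum_ic_in_i$, where $c_i=1$ for $j$ of the directions and $c_i=2$ for the rest. A node is determined by two lines through it, so $n_in_{i'}\ge|S|$ for $i\ne i'$. We claim that $|\partial S|\ge(2d-j)\sqrt{|S|}$. This is clear if every $n_i\ge\sqrt{|S|}$. Otherwise, say $n_1=t\sqrt{|S|}$ with $t<1$. Then
\[
\frac{|\partial S|}{\sqrt{|S|}}\ge c_1t+\frac1t\sum_{i>1}c_i\ge\sum_ic_i=2d-j,
\]
because $\sum_{i>1}c_i\ge2\ge c_1$ when $d\ge3$. Thus \eqref{eq:classes} holds with $K_j'=1/(2d-j)$. Finally,
\[
\log_+(n^{1-j/d}/\rho)\le\Big(1-\frac jd\Big)\log(n/\rho)\le\Big(1-\frac j{2d}\Big)^2\log(n/\rho),
\]
so the term $j=0$ dominates.

\smallskip\noindent
{\bf Case 2.} We have $k!\,M_x^2=\int_0^\infty t^k\big((e^{-tL})_{xx}-1/n\big)dt$. By the spectral bounds above, the integrand is $O(t^{k-d/2})$ uniformly in $x$ and $n$, and this is integrable at infinity. Let
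\[
h_t(a)=\int_0^1\cos(a\pi u)\,e^{-t(2-2\cos\pi u)}du
\]
be the heat kernel on $\mathbb{Z}$, which decreases to zero in $a\ge0$. Put $\bar x_i=\min\{x_i,\ell+1-x_i\}$. The method of images gives, uniformly in $x$,
\[
M_x^2=\frac1{k!}\int_0^\infty t^k\prod_{i=1}^d\big(h_t(0)+h_t(2\bar x_i-1)\big)dt+o(1).
\]
By Fubini's theorem, $K_j^2=(k!)^{-1}\int_0^\infty t^k(h_t(0)+h_t(1))^jh_t(0)^{d-j}dt$. So the $n^{1-j/d}$ nodes with $x_1=\cdots=x_j=1$ have $M_x\ge K_j-o(1)$, which gives the lower bound on $\tau$.

For the upper bound, fix $\eta>0$ and a large integer $a$. Put $x$ in class $j$ if exactly $j$ of the $\bar x_i$ are at most $a$. By dominated convergence, $a$ can be chosen so that $M_x\le K_j+\eta$ on class $j$. Apply \eqref{eq:classes} and let $\eta\downarrow0$. \qed

\subsection{Proof of Corollary \ref{cor:expander}}

In both cases the spectral gap gives (A2). In case 1, every degree $L_{xx}$ is $(1+o(1))b$. So (A1) holds, and $M_x\sim b^{-s}$ uniformly in $x$.

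In case 2, the maximizing sets $S_x$ have bounded size. Any connected set of bounded size $j$ induces a tree once the girth is large, and so has $(b-2)j+2$ boundary edges. Hence, uniformly in $x$,
\[
M_x\to\max_{j\ge1}\frac{\sqrt j}{(b-2)j+2}.
\]
This function of $j$ increases up to $2/(b-2)$ and decreases afterwards. The maximum is at $j=2$ for $b=3$, and at $j=1$ for $b\ge4$. \qed

\subsection{Proof of Theorem \ref{thm:transitive}}

By transitivity, every function of $L$ has constant diagonal. Since $\xi_{i_0}<\xi_{i_0+1}$, the projection $\Pi$ onto the singular vectors with $i>i_0$ is a function of $L$. Thus $B_x^2=\|\Pi\op^\dag e_x\|^2=V$ for every $x$. Put
\[
W=C\sqrt{2V\log N}=2m\log N.
\]
Theorem \ref{thm:basic} gives $\Gamma(\lambda)\le3i_0=o(W)$, and $nR(\hbeta_\lambda;C)\le(1+o(1))W$.

For the lower bound, apply Lemma \ref{lem:lower} with $a_x=a=\sqrt{2\log N/V}$ and $p_x=p=m/n$. Then $am=C$ and $1/N\le p\le N^{-1+o(1)}$, so the conditions on $W$ hold. Condition (iii) holds for $\Pi$, because $C^2V=mW$.

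\smallskip\noindent
{\bf Condition (i).} The nonzero eigenvalues of $\mathrm{Cov}(\beta)$ are $a^2p\,\xi_i^{-2}$. Those with $i>i_0$ sum to $W$, so they contribute at most $tW$ to the log determinant. For the others we use Theorem 1.3 of \cite{lo}: in a connected $b$-regular graph, the $i$th smallest nonzero eigenvalue of $L$ is at least $bi^2/(100n^2)$. For large $n$ we have $V\ge\frac12(2b)^{-(k+1)}$ and $4p\log N\le1$, so $a^2p\le(2b)^{k+1}$. Therefore
\[
\sum_{i\le i_0}\log(1+a^2p\,\xi_i^{-2})\le\sum_{i\le i_0}\log\Big(1+\big(200n^2/i^2\big)^{k+1}\Big)=O(i_0\log N)=o(W).
\]

\smallskip\noindent
{\bf Condition (ii).} Fix an integer $J\ge7$. For $1\le j<J$, let $\Pi_j$ project onto the singular vectors with $i>i_0$ and $\xi_i^{-2}\le VN^{j/J}$. By transitivity and \eqref{eq:scales}, $v_j=\|\Pi_jg_x\|^2$ does not depend on $x$, and $v_j\ge(j/J-o(1))V$. Write
\[
Y_{xj}:=(\beta+\epsilon)^\top\Pi_jg_x=av_jz_x+H_{xj}+Z_{xj},
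\]
where $H_{xj}$ collects the terms involving $z_{x'}$ for $x'\ne x$, and $Z_{xj}=\epsilon^\top\Pi_jg_x\sim\cN(0,v_j)$. By transitivity again,
\[
\mathrm{Var}(H_{xj})\le a^2p\,\big(\Pi_j(\op^\dag)^4\big)_{xx}\le a^2p\,VN^{j/J}v_j .
\]
Call level $j$ \emph{bad} if $|H_{xj}|>av_j/J$. By Chebyshev's inequality this has probability $O(pN^{j/J})$, which tends to zero since $j<J$. Define
\[
E_x=\big\{|Y_{xj}|\ge(1-2/J)av_j\text{ for all }1\le j<J\big\}.
\]
Since $a^2v_j\to\infty$, we have $\P(E_x\mid z_x\ne0)\to1$.

Now suppose that $z_x=0$ and $E_x$ occurs. Let $j$ be the first bad level, with $j=J$ if there is none. Each value of $j$ has probability $O(pN^{j/J})$; for $j=J$ this holds because $pN\ge1$. If $j\ge2$, then level $j-1$ is not bad, so $|Z_{x,j-1}|\ge(1-3/J)av_{j-1}$. This last event is independent of $z$, and has probability at most
\[
2\exp\big\{-(1-6/J)a^2v_{j-1}/2\big\}\le N^{-(j-7)/J+o(1)} .
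\]
Summing over $j$, and adding $\P(z_x\ne0)=p$, gives $\P(E_x)\le pN^{7/J+o(1)}$. Since $e^{\eta W/m}=N^{2\eta}$, condition (ii) follows by taking $J$ large. \qed

\subsection{Proof of Corollary \ref{cor:critical}}

The squared singular values of $\op$ are $(\sum_i4\sin^2(\theta_i/2))^{d/2}$, over nonzero $\theta\in(2\pi/\ell)\mathbb{Z}^d\cap(-\pi,\pi]^d$. This expression is comparable to $\|\theta\|^d$, and asymptotic to it as $\theta\to0$. Let $i(t)=\#\{i:\xi_i^2\le t\}$. Counting lattice points gives $i(t)=O(nt)$ for all $t$, and $i(t)\sim\kappa_knt$ when $t\to0$ and $nt\to\infty$. Here
\[
\kappa_k=\frac{\mathrm{vol}\{\theta\in\R^d:\|\theta\|\le1\}}{(2\pi)^d}=\frac1{(4\pi)^{k+1}(k+1)!}.
\]
For such $t$, it follows that
\begin{equation}
\label{eq:logsum}
\frac1n\sum_{\xi_i^2>t}\frac1{\xi_i^2}=\frac1n\int_t^\infty\frac{i(u)-i(t)}{u^2}\,du\sim\kappa_k\log(1/t).
\end{equation}
Define $t_0$ by $C/(nt_0)=\min\{\sqrt C,\log(n/C)\}$, and put $i_0=i(t_0)$. Then $N\asymp1/t_0$ and $\log N\sim\log(n/C)$. By \eqref{eq:logsum}, $V\sim\kappa_k\log N$, and so $m\asymp C$. Hence $m/i_0\to\infty$ and $\log(m/i_0)=o(\log N)$. Applying \eqref{eq:logsum} with $t=1/(VN^u)$ gives \eqref{eq:scales}. Theorem \ref{thm:transitive} now gives $nR^*(C)\sim\sqrt{2\kappa_k}\,C\log(n/C)$, and the same for GTF. \qed

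\subsection{Proof of Theorem \ref{thm:adaptive}}

Let $W$ be as in the proof of Theorem \ref{thm:main} or Theorem \ref{thm:transitive}. In both cases $W\sim nR^*(C)$, $W\to\infty$ and $W=o(n)$. Fix $\eta>0$. Those proofs provide $\lambda^\circ$ and $\Gamma_0\ge2$ such that, for large $n$,
\[
\lambda^\circ C\le(1+\eta)W,\qquad\Gamma(\lambda^\circ)\le\Gamma_0,\qquad\Gamma_0\log^{1/4}(n/\Gamma_0)=o(W),\qquad \Gamma_0=o(n).
\]
Indeed, in the first case $\Gamma_0\asymp\rho$ and $W\asymp\rho\sqrt{\log(n/\rho)}$. In the second, $\Gamma_0=3i_0$ and $W=2m\log(n/i_0)$.

Let $l_*$ be the largest index with $\gamma_{l_*}\ge\Gamma_0$, and use the subscript $*$ for quantities at this index. Then $\lambda_*\le\lambda^\circ$, $\gamma_*\le2\Gamma_0$ and $\pen_*=o(W)$.

Fix $\beta_0\in\cT(C)$. Put $h_l=\hbeta_{\lambda_l}-\beta_0$ and $d_l=\dist(\epsilon,U_{\lambda_l})$. Both $\|h_l\|$ and $d_l$ are 1-Lipschitz in $\epsilon$. Let $\Xi\ge0$ be the smallest number such that, for every $l$, each of them exceeds its mean by at most $\sqrt{\gamma_l}+\Xi$. Concentration gives $\E\,\Xi^2\le4\sum_le^{-\gamma_l/2}=O(1)$. By Lemma \ref{lem:basic}, for all $l$,
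\begin{equation}
\label{eq:uniform}
d_l\le2\sqrt{\gamma_l}+\Xi,\qquad\|h_l\|\le\sqrt{\lambda_lC}+2\sqrt{\gamma_l}+\Xi .
\end{equation}
Let $F_l$ denote the criterion in \eqref{eq:gtf} with $\lambda=\lambda_l$.

\smallskip\noindent
{\bf Case 1: $\hat l\ge l_*$.} Here $F_{\hat l}\ge F_*$ pointwise. By strong convexity of $F_*$ and \eqref{eq:select},
\[
\tfrac12\|h_{\hat l}-h_*\|^2\le F_*(\hbeta_{\hat\lambda})-F_*(\hbeta_{\lambda_*})\le F_{\hat l}(\hbeta_{\hat\lambda})-F_*(\hbeta_{\lambda_*})\le\pen_* .
\]

\smallskip\noindent
{\bf Case 2: $\hat l<l_*$.} Here $\hat\lambda\le\lambda_*$. By \eqref{eq:select}, $F_{\hat l}(\hbeta_{\hat\lambda})+\pen_{\hat l}\le F_*(\beta_0)+\pen_*$. Also $\epsilon^\top h_{\hat l}\le d_{\hat l}\|h_{\hat l}\|+\hat\lambda\|\op\hbeta_{\hat\lambda}\|_1+\lambda_*C$. Combining these, with $\Omega=2\lambda_*C+\pen_*=O(W)$,
\[
\pen_{\hat l}\le d_{\hat l}\|h_{\hat l}\|-\tfrac12\|h_{\hat l}\|^2+\Omega\le\tfrac12d_{\hat l}^2+\Omega\le4\gamma_{\hat l}+\Xi^2+\Omega .
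\]
So $(1+\hat l^{1/4})\gamma_{\hat l}\le\Xi^2+\Omega$. Fix an integer $l_0\ge1$. Since $\Omega=o(n)$, we have $\Omega\le\gamma_{l_0}/2$ for large $n$. Considering $\hat l\le l_0$ and $\hat l>l_0$ separately gives $\gamma_{\hat l}\le2\Xi^2+\Omega\,l_0^{-1/4}$.

\smallskip
In either case, \eqref{eq:uniform} yields
\[
\|h_{\hat l}\|\le\sqrt{\lambda_*C}+2\sqrt{\gamma_*}+\sqrt{2\,\pen_*}+2\big(2\Xi^2+\Omega\,l_0^{-1/4}\big)^{1/2}+\Xi .
\]
Take second moments; the resulting bound is uniform over $\beta_0\in\cT(C)$. Letting $n\to\infty$, then $l_0\to\infty$, and then $\eta\downarrow0$ gives $nR(\hbeta_{\hat\lambda};C)\le(1+o(1))W$. \qed

\begin{thebibliography}{99}
\small

\bibitem{abdj} F.~Abramovich, Y.~Benjamini, D.~Donoho and I.~Johnstone. Adapting to unknown sparsity by controlling the false discovery rate. \emph{Ann. Statist.}, 34, 2006.

\bibitem{bellec} P.~C. Bellec. Localized Gaussian width of $M$-convex hulls with applications to Lasso and convex aggregation. \emph{Bernoulli}, 25, 2019.

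\bibitem{bm} L.~Birg\'e and P.~Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3, 2001.

\bibitem{cg} S.~Chatterjee and D.~Ghoshal. Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287, 2026.

\bibitem{dj} D.~Donoho and I.~Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields}, 99, 1994.

\bibitem{gluskin} E.~D. Gluskin. Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces. \emph{Math. USSR-Sb.}, 64, 1989.

\bibitem{gsv} D.~Guo, S.~Shamai and S.~Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem{hr} J.-C. H\"utter and P.~Rigollet. Optimal rates for total variation denoising. \emph{Conference on Learning Theory}, 2016.

\bibitem{kistler} N.~Kistler. Derrida's random energy models: from spin glasses to the extremes of correlated random fields. In \emph{Correlated Random Systems: Five Different Methods}, Springer, 2015.

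\bibitem{kurt} N.~Kurt. Maximum and entropic repulsion for a Gaussian membrane model in the critical dimension. \emph{Ann. Probab.}, 37, 2009.

\bibitem{lo} R.~Lyons and S.~Oveis Gharan. Sharp bounds on random walk eigenvalues via spectral embedding. \emph{Int. Math. Res. Not.}, 2018. arXiv:1211.0589.

\bibitem{dfs} O.~H. Madrid Padilla, J.~Sharpnack, J.~Scott and R.~J. Tibshirani. The DFS fused lasso: linear-time denoising over general graphs. \emph{J. Mach. Learn. Res.}, 18, 2018.

\bibitem{mvdg} E.~Mammen and S.~van de Geer. Locally adaptive regression splines. \emph{Ann. Statist.}, 25, 1997.

\bibitem{nz} J.~Niles-Weed and I.~Zadik. The all-or-nothing phenomenon in sparse tensor PCA. \emph{Advances in Neural Information Processing Systems}, 2020.

\bibitem{oh} S.~Oymak and B.~Hassibi. Sharp MSE bounds for proximal denoising. \emph{Found. Comput. Math.}, 16, 2016.

\bibitem{rxz} G.~Reeves, J.~Xu and I.~Zadik. The all-or-nothing phenomenon in sparse linear regression. \emph{Conference on Learning Theory}, 2019.

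\bibitem{swht} V.~Sadhanala, Y.-X. Wang, A.~Hu and R.~J. Tibshirani. Multivariate trend filtering for lattice data. arXiv:2112.14758, 2021.

\bibitem{swst} V.~Sadhanala, Y.-X. Wang, J.~Sharpnack and R.~J. Tibshirani. Higher-order total variation classes on grids: minimax theory and trend filtering methods. \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{swt} V.~Sadhanala, Y.-X. Wang and R.~J. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. \emph{Advances in Neural Information Processing Systems}, 2016.

\bibitem{sidak} Z.~\v{S}id\'ak. Rectangular confidence regions for the means of multivariate normal distributions. \emph{J. Amer. Statist. Assoc.}, 62, 1967.

\bibitem{talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.}, 6, 1996.

\bibitem{tib} R.~J. Tibshirani. Adaptive piecewise polynomial estimation via trend filtering. \emph{Ann. Statist.}, 42, 2014.

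\bibitem{wsst} Y.-X. Wang, J.~Sharpnack, A.~Smola and R.~J. Tibshirani. Trend filtering on graphs. \emph{J. Mach. Learn. Res.}, 17, 2016. arXiv:1410.7690.

\bibitem{lz} L.~Zhang. Nearly optimal minimax estimator for high-dimensional sparse linear regression. \emph{Ann. Statist.}, 41, 2013.

\bibitem{tz} T.~Zhang. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270, 2026.

\end{thebibliography}

\end{document}
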